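# The spatial median of incomplete data in all units at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spatial median depends on the units in which the fields of the data are measured. We ask how nearly a single point can minimise the spatial median objective of an incomplete data set for all choices of units simultaneously. If a vertex lacks $\Delta$ fields on average, the best possible factor is $(\Delta/8)^{1/4}+1/2+o(1)$, regardless of the dimension and the number of vertices. It is attained by coordinate-wise trimmed means, with weights that depend only on the vertex weights and on which values are missing. We also find the sharp factor for linear rules and the sharp order for coordinate-wise medians. On complete data our rule has factor at most $4/3$.

**Keywords:** spatial median, incomplete data, coordinate-wise median, trimmed mean, Lewis weights

**Mathematics subject classification:** 90B85, 62H12, 68W25

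## 1 Introduction

Our subject is the objective

$$f(p)\triangleq\sum_{k=1}^n\|W_k(p-a_k)\|,\qquad p\in\mathbb R^m,\tag{1}$$

where $a_1,\dots,a_n\in\mathbb R^m$ are given vertices, the norm is Euclidean, and the matrices $W_k$ are diagonal and positive-semidefinite. A zero on the diagonal of $W_k$ marks a missing field of $a_k$. This is the model of incomplete data on which Valkonen and Kärkkäinen [14] base their clustering methods, following [9, 13]. The minimisers of (1) are the spatial medians of the data.

The fields of a data set often have unrelated units. Changing them replaces $f$ by

$$f_D(p)\triangleq\sum_{k=1}^n\|DW_k(p-a_k)\|\tag{2}$$

for a positive diagonal matrix $D$, and this moves the spatial median. Is there one point that nearly minimises $f_D$ for every $D$?

For complete data there is. The mean is within a factor $2$ of optimal [2]. The coordinate-wise median has worst-case factor $\sqrt2$ in the plane [2, 4]. Gravin and Jia [5], improving the bound $\sqrt m$ of Meir [12], showed that its factor is at most $\sqrt{6\sqrt3-8}\approx1.547$ in every dimension, and that this is asymptotically sharp; see [6] for other objectives. The mean and the coordinate-wise median both commute with changes of units, so these bounds hold for all $D$ at once.

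For incomplete data, the work known to us concerns minimisation in fixed units, by Weiszfeld-type methods [9, 13, 14] or by stochastic gradients [3]. Equivariant versions of the spatial median, such as [7], select the units from the data, and do not aim at optimality in other units. Our question appears not to have been considered.

We show that the best factor attainable in $\mathbb R^m$ is

$$(m/8)^{1/4}+\tfrac12+O(m^{-1/8}).$$

With an error term $o(1)$, the dimension may be replaced by the mean number of missing fields per vertex. The rule attaining the bound weights the values present in each field, discards $3/14$ of the weight at either end, and averages the rest. The weights must take the whole pattern of missing values into account. Any rule that treats a field by looking only at the vertices where it is present, such as the mean or median of the available values, can lose a factor $(m/8)^{1/2}$. On complete data our rule has factor at most $4/3$, which is below that of the coordinate-wise median for every $m\ge2$.

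The weights adapt the change of density of Lewis [10], and the iteration computing them follows Cohen and Peng [1]; see [11] for related block weights. Here the change of density is made for the exponent $4/3$, which lies between the two exponents $1$ and $2$ occurring in (1).

Section 2 constructs the rule, and Section 3 proves the matching upper and lower bounds. Linear rules, medians and available-value rules are treated in Section 4, and Section 5 lists what remains open. Appendix A extends the main bound to $\ell_r$ distances.

## 2 The balanced trimmed mean

We write $W_{kj}$ and $D_j$ for the diagonal entries of $W_k$ and $D$. Field $j$ is *present* in $a_k$ if $W_{kj}>0$. We assume that every field is present in some vertex, and discard vertices with $W_k=0$. The $\ell_t$ norm is denoted by $\|\cdot\|_t$, and $x_+\triangleq\max\{x,0\}$.

**Definition 1.** A point $p$ is a *unit-free $C$-median* if $f_D(p)\le Cf_D(q)$ for all $q\in\mathbb R^m$ and all positive diagonal $D$. We denote by $C(m)$ the infimum of the $C$ for which every data set in $\mathbb R^m$ has a unit-free $C$-median.

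By continuity, the inequality then holds for all non-negative diagonal $D$.

For an $n\times m$ array $X$ with rows $X_k$, let

$$N_D(X)\triangleq\sum_{k=1}^n\|DW_kX_k\|.$$

This is a seminorm, non-decreasing in the absolute value of each entry. For arrays with non-negative entries,

$$N_D(X)^2+N_D(Y)^2\le N_D(X+Y)^2.\tag{3}$$

Indeed, $\|x+y\|\ge(\|x\|^2+\|y\|^2)^{1/2}$ for non-negative vectors. Summing over the rows and using the triangle inequality in $\mathbb R^2$ gives (3).

### 2.1 The weights

For $u\in(0,\infty)^m$, define

$$\beta_k(u)\triangleq\|W_ku\|_{4/3},\qquad \Phi(u)_j\triangleq\Big(\sum_{k=1}^nW_{kj}^{4/3}\beta_k(u)^{-1/3}\Big)^{-3/4}.$$

**Lemma 1.** *The map $\Phi$ is a contraction with factor $1/4$ in the metric $\max_j|\log(u_j/u_j')|$. At its unique fixed point $u$, with $\beta_k\triangleq\beta_k(u)$, the numbers*

$$P_{kj}\triangleq(W_{kj}u_j)^{4/3}\beta_k^{-1/3}\tag{4}$$

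*satisfy $\sum_kP_{kj}=1$ for every $j$. Moreover, $\sum_k\beta_k=m$.*

*Proof.* The map preserves the coordinate-wise order, and $\Phi(cu)=c^{1/4}\Phi(u)$. Hence $c^{-1}u\le u'\le cu$ implies $c^{-1/4}\Phi(u)\le\Phi(u')\le c^{1/4}\Phi(u)$. The metric is complete, so there is a unique fixed point. The equation $u_j=\Phi(u)_j$ says that $\sum_kP_{kj}=1$. Since $\sum_jP_{kj}=\beta_k$, the last claim follows. □

We call (4) the *balanced weights*. Each column is a probability vector, and we write $\mathbb E_jX\triangleq\sum_kP_{kj}X_{kj}$. The next lemma turns inequalities in the individual fields into an inequality valid in all units.

**Lemma 2.** *Let $X$ and $Y$ be non-negative arrays with $(\mathbb E_jX^{4/3})^{3/4}\le\mathbb E_jY$ for every $j$. Then $N_D(X)\le m^{1/4}N_D(Y)$ for every $D$.*

*Proof.* Put $\delta_j\triangleq D_j/u_j$. By (4), $(D_jW_{kj})^{4/3}=\beta_k^{1/3}\delta_j^{4/3}P_{kj}$. Therefore

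$$\|DW_kX_k\|\le\|DW_kX_k\|_{4/3}=\beta_k^{1/4}\Big(\sum_j\delta_j^{4/3}P_{kj}X_{kj}^{4/3}\Big)^{3/4}.$$

Summing over $k$, and using Hölder's inequality with $\sum_k\beta_k=m$, we get

$$N_D(X)\le m^{1/4}\Big(\sum_j\delta_j^{4/3}\,\mathbb E_jX^{4/3}\Big)^{3/4}\le m^{1/4}\big\|(\delta_j\mathbb E_jY)_j\big\|_{4/3}.$$

Next let $y_{kj}\triangleq(W_{kj}u_j/\beta_k)^{1/3}$. Then $\|y_k\|_4=1$ and $\delta_jP_{kj}=y_{kj}D_jW_{kj}$. The triangle inequality, and Hölder's inequality with $3/4=1/4+1/2$, give

$$\big\|(\delta_j\mathbb E_jY)_j\big\|_{4/3}\le\sum_k\big\|(y_{kj}D_jW_{kj}Y_{kj})_j\big\|_{4/3}\le\sum_k\|y_k\|_4\|DW_kY_k\|=N_D(Y).\qquad\square$$

### 2.2 The trimmed mean

In this subsection we fix a probability vector on $\{1,\dots,n\}$, with expectation $\mathbb E$, and regard $x\in\mathbb R^n$ as a random variable. With $Q_x$ its quantile function, set

$$T(x)\triangleq\frac74\int_{3/14}^{11/14}Q_x(\tau)\,d\tau.$$

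The map $T$ is monotone. Since the trimming is symmetric, $T(cx+d)=cT(x)+d$ for all real $c$ and $d$. All our estimates for $T$ come from the function

$$g(h)\triangleq\begin{cases}0,&h\le0,\\ 14h/11,&0\le h\le1,\\ 14h/(3h+8),&h\ge1.\end{cases}$$

On $[0,\infty)$ it is the minimum of the last two expressions, so it is concave and increasing there.

**Lemma 3.** *If $T(x)=1$, then $\mathbb Eg(x)\ge1$. Consequently, $|T(x)-q|\le\frac{14}{11}\mathbb E|x-q|$ for all $x\in\mathbb R^n$ and $q\in\mathbb R$.*

*Proof.* The indicator of a set of probability $\tau$ has trimmed mean

$$\chi(\tau)\triangleq\min\{1,(\tfrac74\tau-\tfrac38)_+\}.$$

Whenever $\chi(\tau)>0$, we have $\tau g(1/\chi(\tau))\ge1$. Indeed, equality holds for $\tau\le11/14$, and the left side is $14\tau/11$ for larger $\tau$.

Write $x_+=\sum_id_i\mathbf 1_{A_i}$, with $d_i>0$ and nested sets $A_i$ of probabilities $\tau_i$. As the sets are nested, the quantile functions of the terms add. Hence

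$$T(x_+)=\sum_id_i\chi(\tau_i),\qquad T(x_+)\ge T(x)=1.$$

Keep only the indices with $\chi(\tau_i)>0$, and put $\lambda_i\triangleq d_i\chi(\tau_i)/T(x_+)$. These numbers sum to one, and $x_+\ge\sum_i\lambda_i\mathbf 1_{A_i}/\chi(\tau_i)$. By monotonicity and concavity,

$$\mathbb Eg(x)=\mathbb Eg(x_+)\ge\sum_i\lambda_i\tau_i\,g(1/\chi(\tau_i))\ge1.$$

For the second claim we may assume $T(x)\ne q$. Apply the first to $(x-q)/(T(x)-q)$, and use $g(h)\le14|h|/11$. □

We now split the distances to $T(x)$ into three parts. Lemma 2 will control the first, the inequality (3) will control the second, and the third is proportional to the distances to a competitor $q$.

**Lemma 4.** *Let $x\in\mathbb R^n$, $q\in\mathbb R$, $\epsilon\in(0,1/2]$, and $z\triangleq|x-q|$. There are non-negative $e,b\in\mathbb R^n$ with $b\le(\frac12-\epsilon)z$, such that*

$$|x-T(x)|\le e+b+(\tfrac12+\epsilon)z,\tag{5}$$

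$$2^{3/4}(\mathbb Ee^{4/3})^{3/4}\le\mathbb E(z-2\epsilon b).\tag{6}$$

*Proof.* If $T(x)=q$, take $e=0$ and $b=(\frac12-\epsilon)z$. Otherwise an affine change of variable lets us assume that $q=0$ and $T(x)=1$. Take $e_k\triangleq e(x_k)$ and $b_k\triangleq b(x_k)$, where

$$e(h)\triangleq(1-h_+)_+,\qquad b(h)\triangleq\begin{cases}(\frac12-\epsilon)|h|,&h\le0,\\ ((\frac12-\epsilon)h-1)_+,&h\ge0.\end{cases}$$

The bound on $b$ is clear, and (5) is immediate on each of the ranges $h\le0$, $0\le h\le1$ and $h\ge1$.

We claim that for all real $h$,

$$\tfrac32e(h)+2\epsilon b(h)+\tfrac74g(h)\le|h|+\tfrac32.\tag{7}$$

For $h\le0$ this says that $2\epsilon b(h)\le|h|$. For $0\le h\le1$ it says that $(\frac{49}{22}-\frac32)h\le h$. For $h\ge1$ we have $e(h)=0$, and

$$h+\tfrac32-\tfrac74g(h)=\frac{3(h-2)^2}{3h+8}\ge\frac{(h-2)^2}{8h}\ge\big(\epsilon(h-2)-2\epsilon^2h\big)_+=2\epsilon b(h),\tag{8}$$

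where the last inequality follows by maximising the quadratic in $\epsilon$. This proves (7).

Taking expectations in (7) and applying Lemma 3 gives $\frac14+\frac32\mathbb Ee\le\mathbb E(z-2\epsilon b)$. Finally, $0\le e\le1$ and $s^{3/4}\le\frac14+\frac34s$ for $s\ge0$, so

$$2^{3/4}(\mathbb Ee^{4/3})^{3/4}\le(2\mathbb Ee)^{3/4}\le\tfrac14+\tfrac32\mathbb Ee.\qquad\square$$

The trimming proportion $3/14$ was chosen to produce the square in (8). Its zero $h=2$ corresponds to a field with two values of equal weight, which is the situation in the lower bound below.

### 2.3 The method

**Algorithm 1** (The balanced trimmed mean)**.**

1. Find the fixed point $u$ of $\Phi$, by iterating $\Phi$ from any positive vector.
2. Form the weights $P_{kj}$ by (4).
3. For each field $j$, let $p_j\triangleq T(a_{1j},\dots,a_{nj})$, calculated with the probabilities $P_{1j},\dots,P_{nj}$.

Missing values receive weight zero, and the first two steps do not use the $a_k$.

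*Remark 1.* An evaluation of $\Phi$ takes time linear in the number of values present. If the iteration is stopped when the column sums of (4) lie in $[1/\kappa,\kappa]$, and the columns are then normalised, each half of the proof of Lemma 2 loses at most a factor $\kappa$. The lemma then holds with the constant $\kappa^2m^{1/4}$.

## 3 Unit-free medians

### 3.1 The upper bound

For real $m>0$, put

$$R_m\triangleq(m/8)^{1/4},\qquad U(m)\triangleq R_m+\min\{1,\tfrac12+R_m^{-1/2}\},$$

and let $U(0)\triangleq1$. The function $U$ is increasing.

**Theorem 1.** *For every data set in $\mathbb R^m$, Algorithm 1 produces a unit-free $U(m)$-median.*

*Proof.* Fix $q$ and $D$, and abbreviate $N\triangleq N_D$ and $R\triangleq R_m$. With $Z_{kj}\triangleq|a_{kj}-q_j|$, we have $f_D(q)=N(Z)$. Apply Lemma 4 in each field, and collect the vectors $e$ and $b$ as the columns of arrays $E$ and $B$. By (6) and Lemma 2,

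$$N(E)\le2^{-3/4}m^{1/4}N(Z-2\epsilon B)=R\,N(Z-2\epsilon B).$$

Thus (5) gives

$$f_D(p)\le R\,N(Z-2\epsilon B)+N(B)+(\tfrac12+\epsilon)N(Z).\tag{9}$$

For $\epsilon=1/2$ we have $B=0$, so $f_D(p)\le(R+1)f_D(q)$.

This settles the cases $R\le4$ and $N(Z)=0$. In the remaining case, scale $D$ so that $N(Z)=1$, and put $s\triangleq N(B)$. Since $0\le B\le Z$, the inequality (3) gives $N(Z-B)\le\sqrt{1-s^2}\le1-s^2/2$. By convexity,

$$N(Z-2\epsilon B)\le(1-2\epsilon)N(Z)+2\epsilon N(Z-B)\le1-\epsilon s^2.$$

Inserting this into (9), we get

$$f_D(p)\le R+\tfrac12+\epsilon+s-R\epsilon s^2\le R+\tfrac12+\epsilon+\frac1{4R\epsilon}.$$

The choice $\epsilon=1/(2\sqrt R)$ completes the proof. □

### 3.2 The lower bound

In the extremal data set, every two vertices share one field and disagree on it.

**Example 1.** Let $n\ge2$, and let the fields be the pairs $j=\{k,l\}$ with $1\le k<l\le n$. Field $\{k,l\}$ is present only in $a_k$ and $a_l$, with $W_{kj}=W_{lj}=1$, $a_{kj}=0$ and $a_{lj}=1$.

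**Lemma 5.** *For the data of Example 1 and any point $p$, there are a zero-one diagonal matrix $D$ and a point $q$ with*

$$f_D(p)\ge\tfrac12(1+\sqrt{n-1})f_D(q)>0.$$

*Proof.* Let $D^k$ select the $n-1$ fields present in $a_k$. Every other vertex has exactly one of these fields. A point $q$ that agrees in these fields with the other vertices therefore has $f_{D^k}(q)=\sqrt{n-1}$. On the other hand,

$$f_{D^k}(p)\ge\sum_{l\ne k}\Big(\frac{|p_{\{k,l\}}-a_{k,\{k,l\}}|}{\sqrt{n-1}}+|p_{\{k,l\}}-a_{l,\{k,l\}}|\Big).$$

Since $|p_j|+|p_j-1|\ge1$, summing over $k$ yields

$$\sum_{k=1}^nf_{D^k}(p)\ge\Big(1+\frac1{\sqrt{n-1}}\Big)\binom n2.$$

Some term of the sum is thus at least $\frac12(\sqrt{n-1}+1)\sqrt{n-1}$. □

**Theorem 2.** $C(m)=(m/8)^{1/4}+\frac12+O(m^{-1/8})$.

*Proof.* The upper bound is Theorem 1. For the lower bound, take the largest $n$ with $\binom n2\le m$. Extend Example 1 by arbitrary further fields, on which we let $D$ vanish. Since $n-1>\sqrt{2m}-\frac32$, Lemma 5 gives

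$$C(m)\ge\tfrac12+\tfrac12(2m)^{1/4}-O(m^{-1/4}),$$

and $\frac12(2m)^{1/4}=(m/8)^{1/4}$. □

### 3.3 Dependence on the number of missing fields

Suppose now that $W_k=w_k\rho_k$, with $w_k>0$ and zero-one diagonal $\rho_k$, and normalise $\sum_kw_k=1$. The weight of the vertices in which field $j$ is present is $\pi_j\triangleq\sum_kW_{kj}$. The mean number of missing fields per vertex is

$$\sum_kw_k(m-\operatorname{tr}\rho_k)=\sum_j(1-\pi_j).\tag{10}$$

Let $C^*(\Delta)$ be the infimum of the $C$ for which every such data set, in any dimension, has a unit-free $C$-median whenever (10) is at most $\Delta$.

For $\eta\in(0,1)$, call a field *rare* if $\pi_j<\eta$, and let $m_\eta$ be the number of rare fields. Define $p^\eta$ on the rare fields by applying Algorithm 1 to those fields alone. In every other field, use $T$ with the probabilities $W_{kj}/\pi_j$.

**Lemma 6.** *The point $p^\eta$ is a unit-free $C$-median with $C^2=U(m_\eta)^2+9/\eta$.*

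*Proof.* Write $p\triangleq p^\eta$. Let $f_D'$ and $f_D''$ be the objective (2) restricted to the rare fields and to the other fields, respectively. By Theorem 1, $f_D'(p)\le U(m_\eta)f_D'(q)$.

In the other fields, Lemma 3 gives $\pi_j|p_j-q_j|\le\frac{14}{11}\sum_kW_{kj}|a_{kj}-q_j|$. With all vectors restricted to these fields, the triangle inequality and Jensen's inequality yield

$$\begin{aligned}f_D''(p)-f_D''(q)&\le\sum_kw_k\|D\rho_k(p-q)\|\le\Big(\sum_j\pi_jD_j^2(p_j-q_j)^2\Big)^{1/2}\\&\le\frac{14}{11\sqrt\eta}\Big\|\sum_kDW_k|a_k-q|\Big\|\le\frac{14}{11\sqrt\eta}f_D''(q).\end{aligned}$$

Hence $f_D''(p)\le3\eta^{-1/2}f_D''(q)$. Now $f_D(p)\le f_D'(p)+f_D''(p)$, while $f_D'(q)^2+f_D''(q)^2\le f_D(q)^2$ by (3). The claim follows from the Cauchy–Schwarz inequality. □

As $m_\eta\le\Delta/(1-\eta)$, this already bounds $C^*(\Delta)$ for every $\Delta$. To get the second term of the asymptotics, we choose between two thresholds.

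**Theorem 3.** *As $\Delta\to\infty$,*

$$C^*(\Delta)=(\Delta/8)^{1/4}+\tfrac12+O(\Delta^{-1/16}).$$

*Proof.* The lower bound follows from Lemma 5, as in Theorem 2, with the largest $n$ such that $\binom n2\le\Delta$.

For the upper bound, let $R\triangleq R_\Delta$ be large. Set $\eta_1\triangleq R^{-3/4}$, $\eta_2\triangleq R^{-5/4}$, and $m_i\triangleq m_{\eta_i}$.

Suppose first that $m_2\le(1-R^{-1/2})\Delta$. Then $U(m_2)\le R-\frac14R^{1/2}+1$, and Lemma 6 with $\eta_2$ gives

$$C^2\le R^2-\tfrac12R^{3/2}+O(R^{5/4})\le R^2.$$

Suppose then that $m_2>(1-R^{-1/2})\Delta$. By (10),

$$(1-\eta_2)m_2+(1-\eta_1)(m_1-m_2)\le\Delta.$$

Therefore

$$(1-\eta_1)m_1\le\Delta-(\eta_1-\eta_2)m_2\le(1-\eta_1+\eta_2+R^{-1/2}\eta_1)\Delta.$$

This gives $m_1\le(1+O(R^{-5/4}))\Delta$, and so $U(m_1)\le R+\frac12+O(R^{-1/4})$. Since $9/\eta_1=9R^{3/4}$, Lemma 6 with $\eta_1$ gives $C\le R+\frac12+O(R^{-1/4})$. □

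### 3.4 Complete data

If $W_k=w_kI$ with $\sum_kw_k=1$, the balanced weights are $P_{kj}=w_k$. Algorithm 1 is then the ordinary coordinate-wise trimmed mean.

**Theorem 4.** *For complete data in any dimension, Algorithm 1 produces a unit-free $\frac43$-median.*

*Proof.* We first show that for all real $h$ and $z$,

$$g(h)\le\tfrac12(1-z)^2+hz+|h|\sqrt{\tfrac79+z^2}.\tag{11}$$

For $h\le0$ the right side is non-negative. For $0\le h\le1$, its first two terms sum to at least $h-h^2/2\ge h/2$, and $\frac12+\frac{\sqrt7}3>\frac{14}{11}$.

Let $h\ge1$. Since $h^2=(2h-1)+(h-1)^2$, the Cauchy–Schwarz inequality gives

$$h\sqrt{\tfrac79+z^2}\ge\sqrt{\tfrac79(2h-1)}+(h-1)|z|.$$

Using also $\frac12(1-z)^2\ge\frac12-z$, we see that the right side of (11) is at least $\frac12+\sqrt{\frac79(2h-1)}$. As $g(h)-\frac12=(25h-8)/(6h+16)$, it suffices that

$$c(h)\triangleq28(2h-1)(3h+8)^2-9(25h-8)^2\ge0.$$

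This follows from the identity $64c(h)=(8h-23)^2(504h-291)+56h+2387$.

The rule commutes with translations and changes of units. It is therefore enough to prove $f(p)\le\frac43f(0)$, and we may assume that $\|p\|=1$. Fix $k$, and choose a unit vector $v$ with $\|p-a_k\|=v^T(p-a_k)$. For $p_j\ne0$, apply (11) with $h=a_{kj}/p_j$ and $z=v_j/p_j$, and multiply by $p_j^2$. This gives

$$v_j(p_j-a_{kj})+p_j^2g(a_{kj}/p_j)\le\tfrac12(p_j^2+v_j^2)+|a_{kj}|\sqrt{\tfrac79p_j^2+v_j^2}.$$

For $p_j=0$ the same inequality holds trivially, with the $g$-term omitted. Summing over $j$ and using the Cauchy–Schwarz inequality, we get

$$\|p-a_k\|+\sum_{j:\,p_j\ne0}p_j^2g(a_{kj}/p_j)\le1+\tfrac43\|a_k\|.$$

Average over $k$ with the weights $w_k$. By Lemma 3, the sum on the left averages to at least $\sum_jp_j^2=1$. Hence $f(p)\le\frac43f(0)$. □

## 4 Applications: means and medians of incomplete data

A *rule* assigns a point $p$ to every data set in $\mathbb R^m$. Its *ratio* is the least $C$ such that $f(p)\le C\min f$ always holds. A rule is *fieldwise* if $p_j$ depends only on $W_1,\dots,W_n$ and on the values present in field $j$.

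A rule of ratio $C$ that commutes with changes of units produces unit-free $C$-medians. For fieldwise rules we have the following substitute.

**Lemma 7.** *The output $p$ of a fieldwise rule of ratio $C$ satisfies $f_D(p)\le Cf_D(q)$ for all $q$ and all zero-one diagonal $D$.*

*Proof.* Let $\tilde f$ and $\tilde p$ be the objective and the output for the vertices $Da_k$. Then $D\tilde p=Dp$, so $f_D(p)\le\tilde f(\tilde p)\le C\tilde f(Dq)=Cf_D(q)$. □

Lemma 5 uses only zero-one matrices. Together with Theorem 1, it therefore gives the following.

**Corollary 1.** *The infimum of the ratios of fieldwise rules is $(m/8)^{1/4}+\frac12+O(m^{-1/8})$. The same holds for rules that commute with changes of units.*

### 4.1 Linear rules

We call a rule *linear* if, for fixed $W_1,\dots,W_n$, it is a linear function of the values present. It may mix the fields.

**Theorem 5.** *The balanced mean $p_j=\sum_kP_{kj}a_{kj}$ is a unit-free $(m^{1/4}+1)$-median. If $m=t^2+t+1$ for a prime power $t$, every linear rule has ratio at least $m^{1/4}+1-O(m^{-1/4})$.*

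*Proof.* Let $Z_{kj}\triangleq|a_{kj}-q_j|$ and $E_{kj}\triangleq|p_j-q_j|$. Then $f_D(p)\le N_D(Z)+N_D(E)$ and $|p_j-q_j|\le\mathbb E_jZ$. Lemma 2 gives the first claim.

For the second, let the fields be the $m$ points of a projective plane of order $t$. Take one vertex for each of its $m$ lines, with $W_k=\rho_k$ selecting the $t+1$ points of the line. A linear rule has the form $p=\sum_kA_ka_k$, with $A_k=A_k\rho_k$. If all the vertices are equal, then $\min f=0$, so a finite ratio forces $\sum_kA_k=I$. Hence $\operatorname{tr}A_k\ge1$ for some $k$.

Averaging over signs shows that there is a vector $\sigma$, with entries $\pm1$ on line $k$ and zero elsewhere, such that $s\triangleq\sigma^TA_k\sigma\ge1$. Set $a_k=\sigma$, and put all other vertices at the origin. Then $f(0)=\sqrt{t+1}$ and $\sigma^Tp=s$. Every other line meets line $k$ in one point, and each point of line $k$ lies on $t$ other lines. Therefore

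$$f(p)\ge\|\rho_kp-\sigma\|+t\|\rho_kp\|_1\ge\frac{t+1-s}{\sqrt{t+1}}+ts\ge\frac t{\sqrt{t+1}}+t.$$

The ratio is thus at least $t/(t+1)+t/\sqrt{t+1}$, which is $m^{1/4}+1-O(m^{-1/4})$. □

*Remark 2.* The proof of the upper bound gives a projection of norm at most $m^{1/4}$ from $\ell_1^n(\ell_2^m)$ onto the subspace $\{(W_kq)_k\mid q\in\mathbb R^m\}$. The general theorem of Kadec and Snobar [8] gives $m^{1/2}$. We have not seen this estimate stated, but it is close in spirit to the projection estimates of [10]. By Theorems 1 and 5, the best linear rules are worse than the best rules by the asymptotic factor $8^{1/4}$.

### 4.2 Medians

**Theorem 6.** *Let $p_j$ be the lower median of field $j$ for the balanced weights. Then $p$ is a unit-free $((2m)^{1/4}+1)$-median. Every fieldwise rule that returns in each field one of the values present has ratio at least $m^{1/4}$.*

*Proof.* Let $Z_{kj}\triangleq|a_{kj}-q_j|$ and $E_{kj}\triangleq(|a_{kj}-p_j|-Z_{kj})_+$, so that $E_{kj}\le|p_j-q_j|$. At least half of the weight of field $j$ lies at or beyond $p_j$, as seen from $q_j$. For these vertices, $E_{kj}=0$ and $Z_{kj}\ge|p_j-q_j|$. Hence

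$$(\mathbb E_jE^{4/3})^{3/4}\le2^{-3/4}|p_j-q_j|\le2^{1/4}\,\mathbb E_jZ.$$

As $f_D(p)\le N_D(Z)+N_D(E)$, Lemma 2 gives the first claim.

For the second, take a complete vertex of weight $m^{1/4}$ at the origin. For each field, add a vertex of weight one that has only that field, with value $1$. The rule returns some $p\in\{0,1\}^m$. If $p=0$, then $f(p)=m$, while $f(1,\dots,1)=m^{3/4}$. If $p_j=1$, let $D$ select field $j$. Then $f_D(p)=m^{1/4}$ and $f_D(0)=1$, and Lemma 7 applies. □

*Remark 3.* The weights do not depend on the $a_k$. A vertex therefore cannot bring any coordinate of the median closer to itself by reporting a false position. Theorem 6 thus gives a strategyproof location rule, in the sense of [5], for agents who each care about a known subset of the coordinates.

### 4.3 Local rules

A rule is *local* if $p_j$ depends only on $j$ and on the unordered collection of pairs $(W_k,a_{kj})$ for the vertices in which field $j$ is present. Means, medians and trimmed means of the available values are local. They remain so if each vertex is reweighted according to its own missing fields.

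**Theorem 7.** *Every local rule has ratio at least $(m/8)^{1/2}$. The local rule $p_j=\sum_kW_{kj}a_{kj}/\sum_kW_{kj}$ has ratio at most $m^{1/2}+1$.*

*Proof.* For the stated rule,

$$f(p)-f(q)\le\sum_k\|W_k(p-q)\|_1\le\sum_k\|W_k(a_k-q)\|_1\le m^{1/2}f(q).$$

For the lower bound, let $h\triangleq\lceil m/2\rceil$, and use the fields $J\triangleq\{1,\dots,2h-1\}$. If $m$ is even, give the remaining field a vertex of its own. For $S\subset J$ with $\#S=h$, and for $j\in S$, put $S^j\triangleq(J\setminus S)\cup\{j\}$. The map $(S,j)\mapsto(S^j,j)$ is an involution.

For $v\in\{0,1\}$, define a data set $(S,v)$ with unit weights as follows. One vertex has the fields $S$, all with value $v$. For each $j\in S$, another vertex has the fields $S^j$, all with value $1-v$. Then $\min f\le\sqrt h$.

A field $j\in S$ is present only in the two vertices with fields $S$ and $S^j$. A local rule therefore has the same input in field $j$ for $(S,1)$ as for $(S^j,0)$. Call its output $x(S,j)$. For the data sets $(S,1)$ and $(S,0)$ we have, respectively,

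$$f(p)\ge\sum_{j\in S}|x(S,j)|\qquad\text{and}\qquad f(p)\ge\sum_{j\in S}|1-x(S^j,j)|.$$

Average over $S$ and $v$, and use the involution together with $|x|+|1-x|\ge1$. Some data set then has $f(p)\ge h/2$. The ratio is thus at least $\sqrt h/2\ge(m/8)^{1/2}$. □

## 5 Final remarks

The K-spatial-medians objective of [14] is, for a fixed assignment of vertices to clusters, a sum of objectives of the form (1). Algorithm 1, applied to each cluster, therefore gives prototypes that are within the factor $U(m)$ of the best ones for that assignment, in all units simultaneously.

Three questions remain open. For medians, Theorem 6 locates the leading constant only between $1$ and $2^{1/4}$. For complete data, we do not claim that $4/3$ is the value of $C^*(0)$. Finally, our lower bounds do not cover strategyproof rules that are nonlinear, mix the fields and depend on the units. We do not know whether such rules can improve on the order $m^{1/4}$.

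## A Other norms

Let $1<r\le\infty$, and replace the Euclidean norm in (2) and in $N_D$ by the $\ell_r$ norm. Write $C_r(m)$ for the resulting constant of Definition 1, and put $\gamma\triangleq\frac12(1-1/r)$.

**Theorem 8.** $C_r(m)=\frac12(2m)^\gamma+O(1)$. *More precisely, if $n\ge2$ and $\binom n2\le m$, then*

$$\tfrac12+\tfrac12(n-1)^{2\gamma}\le C_r(m)\le1+\tfrac12(2m)^\gamma.$$

*Proof.* The lower bound follows as in Lemma 5. The competitor now has $f_{D^k}(q)=(n-1)^{1/r}$, and on $\mathbb R^{n-1}$ we have $\|x\|_r\ge(n-1)^{-2\gamma}\|x\|_1$.

For the upper bound, let $c\triangleq1-\gamma$ and $t\triangleq1/c$. Then $t\le r$ and $1/t=\gamma+1/r$. Define

$$\beta_k\triangleq\|W_ku\|_t,\qquad\Phi(u)_j\triangleq\Big(\sum_kW_{kj}^t\beta_k^{1-t}\Big)^{-1/t},\qquad P_{kj}\triangleq(W_{kj}u_j)^t\beta_k^{1-t}.$$

The map $\Phi$ preserves order and is homogeneous of degree $\gamma<1$. As in Lemma 1, it has a fixed point, at which $\sum_kP_{kj}=1$ and $\sum_k\beta_k=m$. With $\delta_j\triangleq D_j/u_j$, Hölder's inequality gives, for non-negative $X$,

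$$N_D(X)\le\sum_k\|DW_kX_k\|_t\le m^\gamma\Big(\sum_j\delta_j^t\,\mathbb E_jX^t\Big)^{1/t}.$$

The vectors $y_k$ with entries $(W_{kj}u_j/\beta_k)^{t-1}$ have unit $\ell_{1/\gamma}$ norm, and $\delta_jP_{kj}=y_{kj}D_jW_{kj}$. Hence $\|(\delta_j\mathbb E_jY)_j\|_t\le N_D(Y)$. Thus Lemma 2 holds with the exponent $t$ and the constant $m^\gamma$.

Let $T$ now average the middle fraction $1/(1+c)$ of the weight. Then $\chi(\tau)$ is $\frac12+(1+c)(\tau-\frac12)$ truncated to $[0,1]$. The proof of Lemma 3 shows that $T(x)=1$ implies $\mathbb Eg(x)\ge1$, where

$$g(h)\triangleq\frac{2(1+c)h_+}{c\max\{h,1\}+2}.$$

With $e(h)\triangleq(1-h_+)_+$, we have $|h-1|\le e(h)+|h|$, and

$$2c\,e(h)+(1+c)g(h)\le|h|+2c.\tag{12}$$

Indeed, (12) is clear for $h\le0$. For $h\ge1$, the difference of its two sides is $c(h-2)^2/(ch+2)$. On $[0,1]$ both sides are affine, so it holds there as well.

If $T(x)=1$, then (12) and the concavity of $s\mapsto s^c$ give

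$$2^c\big(\mathbb Ee(x)^t\big)^{1/t}\le\big(2\mathbb Ee(x)\big)^c\le1-c+2c\,\mathbb Ee(x)\le\mathbb E|x|.$$

Apply this in each field after the affine normalisation of Lemma 4, taking $e=0$ where $p_j=q_j$. With $Z_{kj}\triangleq|a_{kj}-q_j|$, we obtain an array $E$ such that

$$|a_{kj}-p_j|\le E_{kj}+Z_{kj},\qquad(\mathbb E_jE^t)^{1/t}\le2^{-c}\,\mathbb E_jZ.$$

Hence $f_D(p)\le(1+2^{-c}m^\gamma)f_D(q)$, which is the claimed bound. □
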